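# Long Memory, Short Window: Optimal Limited-history Causal Discovery without Equal Noise Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

In many temporal systems a cause keeps acting long after it occurs, while causal discovery methods examine only a short window. Li et al. (2026) consider linear acyclic systems whose carry-over kernel obeys a recurrence of order $h$. Their Limited-history Causal Identifiability Theorem asserts that, with equal noise variances, the true order minimizes a least-squares score once $h$ lags have been regressed out. We show that this assertion is false, even for exponential decay, and replace it with a stronger identifiability theorem. For summable kernels, the autocovariances at lags $0,\dots,h$ determine the graph, the weights at every lag and the noise variances. The variances may be arbitrary, the recurrence coefficients may be unknown, and faithfulness is not needed. Identification takes one convex program and no search over orders. The window is optimal: for every $h\ge1$, opposite causal directions can give the same distribution on $h$ consecutive observations. We also bound the error when the recurrence is violated. For equal variances, we show that lagged feedback raises the required number of lags to exactly $2h$, and that $h$ lags suffice for a class of nonlinear acyclic systems.

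## 1 Introduction

Temporal causal discovery asks which of several observed time series drive which others. The task is harder when effects carry over. A dose of a drug, for instance, may act on a patient for weeks. Any finite window then omits some direct causes, and these can confound the variables inside the window.

Li et al. (2026) propose to handle this through the shape of the decay. They assume that the lag-$\tau$ effect matrix $g(\tau)$ satisfies a linear recurrence of order $h$. Their Theorem 6 states that regression on $h$ lags then leaves residuals on which a static score selects the true order. It relies on equal noise variances, a property that is lost when one variable changes units.

However, the recurrence does not make the process autoregressive. It makes it an autoregressive moving-average (VARMA) process, and in general no finite regression removes the moving-average part. It therefore remains to be decided whether $h$ lags identify the graph at all.

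In this paper, we prove that they do, even with unequal variances. Our starting point is that acyclicity makes the determinant of the spectral density constant in frequency. This gives a lower bound on a linear function of the first $h+1$ autocovariances. The recurrence ensures that the bound is attained, and the equality case reveals the whole spectrum.

Our contributions are as follows:

- We give a counterexample to Theorem 6 of Li et al. (Theorem 1) and a corrected QR score whose minimizers are exactly the true orders (Theorem 3).
- We prove that $h$ lags identify the entire system under arbitrary unknown noise variances (**Theorem 5**), and that $h-1$ lags do not (Theorem 6).
- We give a convex method with an explicit tolerance to covariance error and to violations of the recurrence (Theorem 7).
- We extend the theory to lagged feedback and to nonlinear responses (Theorems 8 and 9).

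## 2 Related Work

For static data, Peters & Bühlmann (2014) prove identifiability under equal noise variances. Loh & Bühlmann (2014) justify the least-squares score by comparing a trace with a determinant, and Li et al. (2026) argue similarly. We apply that comparison at every frequency. Ghoshal & Honorio (2018) remove sinks using the precision matrix. Chen et al. (2019) and Gao et al. (2020) order variables by conditional variances. Our recovery steps adapt these ideas.

For temporal data, the closest result that we know, apart from Li et al., is that of Veedu et al. (2024). They recover acyclic networks with general kernels when all noises share one spectrum, which need not be white. Their criterion uses the spectral density, so it involves every lag, and the window in their guarantee grows as the effects weaken. Weerts et al. (2018) also study identifiability from the full spectrum. It is known that lagged effects can orient instantaneous edges (Peters et al., 2013; Reale et al., 2026). Those guarantees use finite lag orders and forms of faithfulness. HasanAbadi et al. (2026) characterize equivalent first-order autoregressions under equal variances.

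In signal processing, smallest eigenvectors of covariance matrices identify a rational filter between a given input and output (Levin, 1964; Mullis & Roberts, 1976; see also Pisarenko, 1973). Theorems 3 and 9 use this idea. Rational covariance extension recovers a spectrum by convex optimization when the moving-average polynomial is *prescribed* (Byrnes et al., 1998; Blomqvist et al., 2003). The proof of Theorem 8 uses a uniqueness argument of that kind. Our model is a VARMA model with a scalar moving-average polynomial, a form studied by Dufour & Pelletier (2022).

In our main theorem, the order of the variables, the moving-average polynomial and the variances are all unknown, and only $h$ lags are available.

## 3 Theoretical Guarantees

All proofs are in Appendix A.

### 3.1 Notation and System Model

Let $X[t]\in\mathbb R^d$ be a row vector satisfying

$$X[t]=\sum_{\tau\ge0}X[t-\tau]\,g(\tau)+\epsilon(t).\tag{1}$$

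The noise is centered and uncorrelated across time, with covariance $D=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)\succ0$. The *causal skeleton* $\mathcal G$ is the directed graph containing $i\to j$ when $g_{ij}(\tau)\neq0$ for some $\tau$.

**Assumption 1** (Acyclic, summable kernel). *$\mathcal G$ is acyclic and $\sum_\tau\|g(\tau)\|_F<\infty$.*

**Assumption 2** (Recurrence of order $h$). *For some real $k_1,\dots,k_h$, we have $g(\tau)=\sum_{q=1}^hk_q\,g(\tau-q)$ whenever $\tau>h$.*

**Assumption 3** (Every edge carries over). *For each edge $i\to j$, some $\tau\ge1$ has $g_{ij}(\tau)\ne0$.*

Assumption 2 is the recurrence condition of Li et al. They also require equal variances and identical support at all lags. The latter implies Assumption 3.

We add summability so that (1) has a stationary solution, which is the process we study. The process started at time $0$, as in Li et al., approaches it in mean square, so both have the same limiting sample covariances. Theorem 9 covers non-summable kernels.

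Throughout, $z$ ranges over the unit circle, $\int$ is the average over that circle, and $^*$ is the conjugate transpose. We write $\|F\|_2^2=\int\|F\|_F^2$. The projection $\Pi_-$ keeps the negative powers of $z$, and $F$ is *causal* if $\Pi_-F=0$. Put

$$G=\sum_{\tau\ge0}g(\tau)z^\tau,\qquad B=I-G,\qquad H=B^{-1}=\sum_{m<d}G^m,\qquad k=1-\sum_{q=1}^hk_qz^q.$$

The autocovariances $\Gamma(s)=\mathbb E\,X[t]^\top X[t+s]$ are the coefficients of the spectral density

$$\Phi=\sum_{s\in\mathbb Z}\Gamma(s)z^s=H^*DH.$$

Let $\delta=(\prod_j\sigma_j^2)^{1/d}$. In a topological order, $B$ is triangular with unit diagonal. Hence

$$\Theta:=\delta\,\Phi^{-1}=\delta\,BD^{-1}B^*\quad\text{satisfies}\quad\det\Theta(z)=1\ \text{ for all }z.\tag{2}$$

### 3.2 Historical Confounding after Regression

Let $\dot Y[t]$ be the residual of $X[t]$ regressed on $X[t-1],\dots,X[t-p]$. Given an order, regress each coordinate of $\dot Y[t]$ on its predecessors and add the residual variances. This *regression score* is the large-sample limit, per observation, of the score of Li et al.

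**Theorem 1.** *Let $d=3$, let the noise be i.i.d. standard Gaussian, and let the nonzero kernels be*

$$g_{12}(\tau)=2^{1-\tau},\qquad g_{13}(\tau)=2^{-\tau},\qquad g_{23}(\tau)=\theta\,2^{-\tau}.$$

*For every $p\ge1$ and all sufficiently small $\theta>0$, the order $(1,3,2)$ has a strictly smaller regression score than the unique true order $(1,2,3)$.*

This system meets every hypothesis of their Theorem 6 with $h=1$. The error in their proof is in their Equation (16), which treats the projection onto the lagged observations as independent of the lagged noise. Those observations contain that noise.

### 3.3 A Convex Score

Let $\mathcal W_h$ be the cone of functions $W=\sum_{|s|\le h}W_sz^s$ that have real $d\times d$ coefficients and are Hermitian positive semidefinite on the circle.

**Definition 1** (Window program). *Minimize $L(W)$ over $W\in\mathcal W_h$ subject to $V(W)\ge1$, where*

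$$L(W)=\frac1d\sum_{|s|\le h}\operatorname{tr}\big(W_s\Gamma(-s)\big)=\frac1d\int\operatorname{tr}(W\Phi),\qquad V(W)=\int(\det W)^{1/d}.$$

The program uses only $\Gamma(0),\dots,\Gamma(h)$, since $\Gamma(-s)=\Gamma(s)^\top$. It is convex, because $\det^{1/d}$ is concave on positive semidefinite matrices.

**Theorem 2.** *Under Assumption 1, every $W\in\mathcal W_h$ satisfies $L(W)\ge\delta V(W)$, with equality if and only if $W=(\det W)^{1/d}\,\Theta$ on the circle.*

*If Assumption 2 also holds, the window program has minimum $\delta$. Every minimizer satisfies, outside a finite set of points,*

$$\Phi=\delta\,(\det W)^{1/d}\,W^{-1}.\tag{3}$$

### 3.4 Scoring Topological Orders

Theorem 2 shows how to repair the regression score. Let $x_j=(X_j[t],\dots,X_j[t-h])$ be the window of variable $j$.

**Definition 2** (Block score). *For an order $\pi$, let $C_j^\pi$ be the residual covariance matrix of $x_j$ after linear regression on the windows of its predecessors. Set*

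$$\operatorname{Score}_h(\pi)=\lambda_{\min}\Big(\sum_{j=1}^dC_j^\pi\Big).$$

One QR decomposition computes the sample version. Arrange $n$ windows as rows, with $h+1$ columns per variable in the order $\pi$. If $R_{jj}$ are the diagonal blocks of $R$, the sample score is $\lambda_{\min}(\sum_jR_{jj}^\top R_{jj})/n$. For $h=0$ this is the static score of Li et al., divided by $n$.

**Theorem 3.** *Under Assumptions 1 and 2 with $D=\sigma^2I$, we have $\operatorname{Score}_h(\pi)\ge d\sigma^2$. Equality holds exactly when $\pi$ is a topological order of $\mathcal G$.*

### 3.5 Causal Skeleton Recovery

We return to arbitrary variances. A set $S$ is *ancestral* if it contains the parents of all its members. For a positive definite matrix $A$, write $A^S=((A^{-1})_{SS})^{-1}$.

**Theorem 4.** *Under Assumptions 1 and 3, let $S$ be ancestral and $j\in S$. Then $j$ has no child in $S$ if and only if the column $\Theta^Se_j$ is causal. In that case*

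$$\Theta^Se_j=\frac{\delta}{\sigma_j^2}\,(e_j-G_{S,j}).\tag{4}$$

Combining Theorems 2 and 4 gives our main result.

**Theorem 5** (**Optimal Limited-history Identifiability**). *Let two systems satisfy Assumptions 1 and 2 with the same $h$. Their graphs, recurrence coefficients and noise variances may differ. Suppose their autocovariances agree at lags $0,\dots,h$. Then:*

1. *Their autocovariances agree at every lag.*
2. *If both satisfy Assumption 3, they have the same skeleton, the same $g(\tau)$ for all $\tau\ge0$, and the same $D$.*
3. *The conclusion of part 2 also holds without Assumption 3 if each system has equal noise variances.*

An upper bound on $h$ is enough, since a recurrence can be padded with zeros. Some hypothesis is needed in parts 2 and 3: a purely instantaneous edge between two Gaussian variables with free variances can be reversed.

The window cannot be shortened, even under all the assumptions of Li et al.

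**Theorem 6** (Lower bound). *For every $h\ge1$ there are three systems on $2h+4$ variables, including variables $Y_1,Y_2$, with the following properties. Each satisfies Assumptions 1–3, has the same support at all lags, and has i.i.d. standard Gaussian noise. The first contains $Y_1\to Y_2$, the second contains $Y_2\to Y_1$, and the third contains neither edge. All three give $(X[t],\dots,X[t-h+1])$ the same distribution.*

## 4 FULCRUM

We turn Theorems 2 and 4 into a two-stage method, FULCRUM. Its inputs are estimates $\hat\Gamma(s)=\hat\Gamma(-s)^\top$ for $|s|\le h$, a conditioning bound $\mu\ge1$, and an edge strength $\beta>0$.

### 4.1 Historical Completion

Solve the window program with $\hat\Gamma$ in place of $\Gamma$, adding the convex constraint $\mu^{-1}I\preceq W(z)\preceq\mu I$. From a minimizer $\hat W$, form $\hat\Theta=\hat W/(\det\hat W)^{1/d}$.

### 4.2 Structure Recovery

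Start with $S=\{1,\dots,d\}$ and repeat until $S$ is empty:

1. Choose $j\in S$ minimizing $\|\Pi_-\hat\Theta^Se_j\|_2$.
2. Output $i\to j$ for every $i\in S\setminus\{j\}$ with $\|\hat\Theta^S_{ij}\|_2>\beta/(2\mu)$.
3. Delete $j$ from $S$.

### 4.3 Sensitivity to Assumption Violations

Li et al. leave open the effect of a violated recurrence. For *any* real $k_1,\dots,k_h$, let $P$ be the part of $kB$ of degree at most $h$, and define

$$W_k=\frac{\delta\,PD^{-1}P^*}{\|k\|_2^2}\in\mathcal W_h.\tag{5}$$

We measure the violation and the covariance error by

$$\rho^2=\sum_{\tau>h}\Big\|g(\tau)-\sum_{q=1}^hk_qg(\tau-q)\Big\|_F^2,\qquad\eta=\frac1\delta\sum_{|s|\le h}\|\hat\Gamma(s)-\Gamma(s)\|_{\rm op}.$$

**Theorem 7.** *Let Assumption 1 hold. Suppose the eigenvalues of $\Theta(z)$ and $W_k(z)$ lie in $[\mu^{-1},\mu]$ for all $z$, and every edge satisfies $\sum_{\tau\ge1}g_{ij}(\tau)^2\ge\beta^2$. Then*

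$$\|\hat\Theta-\Theta\|_2^2\le2\mu^8(\rho^2+2d\eta).$$

*FULCRUM returns exactly $\mathcal G$ whenever $\rho^2+2d\eta<\beta^2/(8\mu^{10})$.*

Under Assumption 2, we may take $\rho=0$ with $k$ nonzero on the circle. Indeed, a zero of $k$ on the circle is also a zero of $P=kB$, so the corresponding real factor cancels. A finite $\mu$ then exists. For noise that is i.i.d. over time, the ergodic theorem gives $\eta\to0$ along one trajectory. Under Assumptions 1–3, FULCRUM with valid $\mu$ and $\beta$ is therefore consistent with the window fixed.

Without any recurrence, take $k=1$. As $h\to\infty$, we have $\rho\to0$ and $W_k\to\Theta$ uniformly. So the guarantee covers every system satisfying Assumptions 1 and 3, at some finite window length.

## 5 Extensions

### 5.1 Lagged Feedback

If self-loops and cycles are allowed at positive lags, the required history doubles.

**Theorem 8.** *Fix $h\ge1$. Consider summable kernels satisfying Assumption 2 such that $g(0)$ has acyclic support and $\det B\ne0$ on the closed unit disk. Let $D=\sigma^2I$, with $\sigma$ unknown. In this class, $\Gamma(0),\dots,\Gamma(2h)$ determine $g$ and $\sigma$. Already for $d=2$, the matrices $\Gamma(0),\dots,\Gamma(2h-1)$ do not determine $\mathcal G$, with self-loops counted as edges.*

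### 5.2 Nonlinear Responses

Consider the process started at time $0$,

$$X_j[t]=\sum_i\sum_{\tau=0}^tg_{ij}(\tau)\,f_{ij}(X_i[t-\tau])+\epsilon_j(t),\tag{6}$$

where the $f_{ij}$ are unknown nonconstant Lipschitz functions.

**Theorem 9.** *In (6), let $\mathcal G$ be acyclic. Let the noise entries be i.i.d., with variance $\sigma^2<\infty$ and an everywhere positive density. Suppose each column of $g$ obeys its own recurrence of order $h$; summability is not required. Fix $t\ge2h$ and put*

$$\lambda(j\mid S)=\lambda_{\min}\big(\mathbb E\operatorname{Cov}(x_j\mid x_S)\big),\qquad x_S=(x_i)_{i\in S}.$$

*If $S$ contains neither $j$ nor a descendant of $j$, then $\lambda(j\mid S)\ge\sigma^2$, with equality exactly when $S$ contains all parents of $j$. Consequently, the distribution of $(X[t],\dots,X[t-h])$ determines $\mathcal G$.*

## 6 Limitations

We assume white noise and no hidden series, and we report no experiments. The powers of $\mu$ in Theorem 7 are not optimized, and we do not analyze the numerical cost of the convex program. Theorems 8 and 9 need equal variances. With column-specific recurrences and unequal variances, multiplying the recurrence polynomials lets Theorem 5 apply with $(d-1)h$ lags. We do not know the optimal window in that case.

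## 7 Conclusion

Regression on a limited history does not remove long-term confounding, but that history still determines the system. For acyclic linear systems with a recurrence of order $h$ in which every edge carries over, $h$ lags are sufficient whatever the noise variances, and they are necessary in the worst case. One convex program recovers the spectrum, from which the graph and all weights can be read.

## A Appendix

### A.1 Proof of Theorem 1

First take $\theta=0$. Let $s=\sum_{\tau\ge1}2^{-\tau}\epsilon_1(t-\tau)$. Let $\xi$ be its residual on the $p$ lagged observations, and put $v=\operatorname{Var}\xi$.

We claim that $v>0$. A combination of regressors that uses a lag of $X_2$ or $X_3$ contains the corresponding noise term, which $s$ does not. A combination of the lags of $X_1$ alone misses $\epsilon_1(t-p-1)$. So $s$ is not in the span of the regressors.

The current noise is independent of the past. Hence

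$$\dot Y[t]=\big(\epsilon_1(t),\ \ 2\epsilon_1(t)+2\xi+\epsilon_2(t),\ \ \epsilon_1(t)+\xi+\epsilon_3(t)\big).$$

After regression on the first coordinate, the other two have variances $1+4v$ and $1+v$, and covariance $2v$. The scores of $(1,2,3)$ and $(1,3,2)$ are therefore

$$3+5v-\frac{4v^2}{1+4v}\qquad\text{and}\qquad3+5v-\frac{4v^2}{1+v}.$$

The second is strictly smaller. The covariance of $(X[t],\dots,X[t-p])$ is positive definite and continuous in $\theta$, so both scores are continuous in $\theta$. The inequality thus persists for small $\theta>0$. ∎

### A.2 Proof of Theorem 2

Put $M=\Theta^{-1/2}W\Theta^{-1/2}\succeq0$. By (2), $\det M=\det W$. The arithmetic–geometric mean inequality gives

$$\tfrac1d\operatorname{tr}(W\Phi)=\tfrac\delta d\operatorname{tr}M\ge\delta(\det W)^{1/d},$$

with equality exactly when $M=(\det W)^{1/d}I$. Both sides are continuous in $z$, so integration proves the first statement.

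We next evaluate $W_k$ from (5) for arbitrary $k_1,\dots,k_h$. We have $P=kB+\Delta$, where

$$\Delta=\sum_{\tau>h}\Big(g(\tau)-\sum_{q=1}^hk_qg(\tau-q)\Big)z^\tau.$$

In a topological order, $\Delta$ and $H\Delta$ are strictly upper triangular. Thus $\det P=k^d$, and

$$V(W_k)=\int|k|^2/\|k\|_2^2=1.$$

Moreover,

$$\operatorname{tr}(W_k\Phi)=\frac{\delta}{\|k\|_2^2}\,\|D^{1/2}HPD^{-1/2}\|_F^2,\qquad HP=kI+H\Delta.$$

Separating the diagonal and off-diagonal entries gives

$$L(W_k)=\delta\left(1+\frac{\|D^{1/2}H\Delta D^{-1/2}\|_2^2}{d\,\|k\|_2^2}\right).\tag{7}$$

Under Assumption 2 we can take $\Delta=0$, so the minimum is $\delta$. Any minimizer satisfies $\delta=L(W)\ge\delta V(W)\ge\delta$. Hence $V(W)=1$ and $W=(\det W)^{1/d}\Theta$. The trigonometric polynomial $\det W$ is then nonzero, so it has finitely many zeros. Away from them, (3) holds. ∎

### A.3 Proof of Theorem 3

We use the complex form of static equal-variance identifiability and include its standard proof. Call a matrix *unit acyclic* if its diagonal entries are $1$ and its off-diagonal support is acyclic.

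**Lemma 1.** *If complex matrices $A$ and $A'$ are unit acyclic and $AA^*=A'A'^*$, then $A=A'$.*

*Proof.* By acyclicity, some row $j$ of $A$ equals $e_j^\top$. Then $(A'A'^*)_{jj}=1$, so row $j$ of $A'$ is also $e_j^\top$. Column $j$ of the common product therefore equals both $Ae_j$ and $A'e_j$. Subtract the outer product of this column from both sides, delete row and column $j$, and use induction. ∎

For a real column polynomial $u=\sum_{q=0}^hu_qz^q$, we have

$$\operatorname{Var}\Big(\sum_qX[t-q]u_q\Big)=\int u^*\Phi u.$$

Identify a unit vector $c\in\mathbb R^{h+1}$ with the polynomial $\sum_qc_qz^q$. Then $c^\top C_j^\pi c$ is the minimum of $\int u^*\Phi u$ over those $u$ whose entry $j$ is $c$ and whose entries after $j$ in $\pi$ vanish.

Collect these columns into a matrix $U$. This gives

$$\operatorname{Score}_h(\pi)=\min_U\ d\,L(UU^*).$$

Here $U$ ranges over real matrix polynomials of degree at most $h$ that are upper triangular in $\pi$ and have a common diagonal entry $c$ with $\|c\|_2=1$. For each such $U$, we have $V(UU^*)=\int|c|^2=1$. Since $\delta=\sigma^2$, Theorem 2 gives the lower bound.

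If $\pi$ is topological, then $U=kB/\|k\|_2$ is admissible and $UU^*=W_k$. By (7), the bound is attained.

Conversely, suppose $U$ attains it. Theorem 2 gives $UU^*=|c|^2BB^*$, so Lemma 1 gives $U/c=B$ wherever $c\ne0$. By continuity, $B$ is upper triangular in $\pi$ on the whole circle. Hence $\pi$ is topological. ∎

### A.4 Proof of Theorem 4

Write $B_S$ and $D_S$ for the principal submatrices on $S$. Since $S$ is ancestral, $X_S$ satisfies (1) on its own. Hence $H_S=B_S^{-1}$ is causal and $\Phi_{SS}=H_S^*D_SH_S$. It follows that $\Theta^S=\delta B_SD_S^{-1}B_S^*$, and so

$$B_S^*e_j=\delta^{-1}D_SH_S\,\Theta^Se_j.\tag{8}$$

If $j$ has no child in $S$, then $B_S^*e_j=e_j$. This gives (4), which is causal.

If $\Theta^Se_j$ is causal, then so is $B_S^*e_j$, by (8). For $i\in S$ and $\tau\ge1$, the coefficient of $z^{-\tau}$ in its $i$th entry is $-g_{ji}(\tau)$. All these coefficients vanish, so Assumption 3 implies that $j$ has no child in $S$. ∎

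### A.5 Proof of Theorem 5

The two systems have the same window program. By Theorem 2, they have the same $\delta$, and their spectra agree outside a finite set. By continuity the spectra agree everywhere, which proves part 1. In particular, the systems share $\Theta$.

For part 2, let $S$ be nonempty and ancestral in both graphs, starting with the full set. Choose $j\in S$ with no child in $S$ in the first graph. By Theorem 4, $\Theta^Se_j$ is causal, so $j$ has no child in $S$ in the second graph either.

Entry $j$ of (4) shows that the systems share $\sigma_j^2$. The other entries show that they share $G_{S,j}$, and the rest of column $j$ is zero in both. The set $S\setminus\{j\}$ is again ancestral in both graphs, so induction proves part 2.

For part 3, the common variance in each system is $\delta$, and $\Theta=BB^*$. Apply Lemma 1 at every $z$. ∎

### A.6 Proof of Theorem 6

**Construction.** Take $m=2h+2$ root variables $Z$ and two further variables $Y=(Y_1,Y_2)$. Set $D=I$ and $k=(1-z/2)^h$.

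The kernel from $Z$ to $Y$ is $N/k$, where $N=\sum_{s=0}^hN_sz^s$ and $N_s\in\mathbb R^{m\times2}$. The kernel within $Y$ is $\theta J/k$, where $J$ is $e_1e_2^\top$ or $e_2e_1^\top$. Assumptions 1 and 2 hold.

All Taylor coefficients of $1/k$ are positive. So if every $N_s$ has positive entries and $\theta\ge0$, each edge is present at every lag.

With $T=I+\theta J/k$, the blocks of the spectrum are

$$\Phi_{ZZ}=I,\qquad\Phi_{ZY}=NT/k,\qquad\Phi_{YY}=T^*\big(I+N^*N/|k|^2\big)T.$$

Let $F_J(N,\theta)$ list the coefficients of $z^0,\dots,z^{h-1}$ in $\Phi_{ZY}$ and in $\Phi_{YY}$. Since $\Phi_{ZY}$ is causal, this list determines $\Gamma(0),\dots,\Gamma(h-1)$. The map $F_J$ is polynomial and takes values in $\mathcal U_1\times\mathcal U_2$, where

$$\mathcal U_1=(\mathbb R^{m\times2})^h,\qquad\mathcal U_2=\operatorname{Sym}_2\times(\mathbb R^{2\times2})^{h-1}.$$

At $\theta=0$ it does not depend on $J$.

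**The derivative is onto.** Choose $N^0$ with $[N_0^0,\dots,N_h^0]=I_m+\mathbf 1\mathbf 1^\top$. This matrix is invertible and has positive entries. We show that the derivative of $F_J$ in $N$ at $(N^0,0)$ is surjective.

In a direction $\dot N$, the first component consists of the first $h$ coefficients of $\dot N/k$. It maps onto $\mathcal U_1$ because $k(0)=1$. It vanishes for $\dot N=z^hA$ with $A\in\mathbb R^{m\times2}$. It therefore suffices to show that these directions map onto $\mathcal U_2$.

For $\dot N=z^hA$, the derivative of $\Phi_{YY}$ is $(U+U^*)/|k|^2$, where

$$U=\sum_{s=0}^hz^{h-s}(N_s^0)^\top A.$$

By the choice of $N^0$, $U$ ranges over all real $2\times2$ matrix polynomials of degree at most $h$. So $U+U^*$ can be any Hermitian trigonometric polynomial $Q$ with real coefficients and degree at most $h-1$.

These $Q$ form a space of dimension $\dim\mathcal U_2$. Suppose the coefficients of $z^0,\dots,z^{h-1}$ in $Q/|k|^2$ vanish. By symmetry, so do those of $z^{-1},\dots,z^{-(h-1)}$. Then $\int\operatorname{tr}(Q^2)/|k|^2=0$, and so $Q=0$. The map from $Q$ to $\mathcal U_2$ is thus injective, hence onto.

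**Conclusion.** By the implicit function theorem, for small $\theta>0$ and each $J$ there is $N^J$ near $N^0$ with

$$F_J(N^J,\theta)=F_J(N^0,0).$$

Its coefficients are still positive. The two resulting systems and the system $(N^0,0)$ have the required graphs. Their windows of length $h$ are centered Gaussian vectors with the same covariance. ∎

### A.7 Proof of Theorem 7

**Near-optimality.** Since $H_{jj}=B_{jj}=1$, we have

$$\sigma_j^2/\delta\le(\Theta^{-1})_{jj}\le\mu,\qquad\delta/\sigma_j^2\le\Theta_{jj}\le\mu.$$

For ancestral $S$, we also have $\|D_S^{1/2}H_S\|_{\rm op}^2=\|\Phi_{SS}\|_{\rm op}\le\delta\mu$. Since $\|\Delta\|_2=\rho$ and $\|k\|_2\ge1$, Equation (7) gives

$$L(W_k)\le\delta(1+\mu^2\rho^2/d).$$

The feasible set is compact and contains $W_k$. On it, $\operatorname{tr}W\le d\mu$, so replacing $\Gamma$ by $\hat\Gamma$ changes $L$ by at most $\mu\delta\eta$. Therefore

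$$L(\hat W)/\delta-V(\hat W)\le\mu^2\rho^2/d+2\mu\eta.\tag{9}$$

**Spectral error.** For positive definite $A,A'$, let $K(A,A')=\sum_x(x-1-\log x)$, summed over the eigenvalues $x$ of $AA'^{-1}$. This is the Kullback–Leibler divergence between the centered circular complex Gaussians with precisions $A'$ and $A$. Marginalization cannot increase it, so $K(A^S,A'^S)\le K(A,A')$.

Both $\hat\Theta$ and $\Theta$ have determinant $1$. The left side of (9) thus equals

$$\frac1d\int(\det\hat W)^{1/d}\,K(\hat\Theta,\Theta).$$

Since $(\det\hat W)^{1/d}\ge1/\mu$, every nonempty $S$ satisfies

$$\int K(\hat\Theta^S,\Theta^S)\le\mu^3(\rho^2+2d\eta).$$

We have $\hat\Theta^S\preceq\mu^2I$ and $\mu^{-1}I\preceq\Theta^S\preceq\mu I$, so the relevant eigenvalues satisfy $x\le\mu^3$. For such $x$,

$$x-1-\log x=\int_1^x\frac{u-1}{u}\,du\ge\frac{(x-1)^2}{2\mu^3}.$$

Also $\|\hat\Theta^S-\Theta^S\|_F^2\le\mu^2\sum_x(x-1)^2$. Hence, for every nonempty $S$,

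$$\|\hat\Theta^S-\Theta^S\|_2^2\le2\mu^8(\rho^2+2d\eta).\tag{10}$$

Taking $S$ to be the full set gives the first claim.

**Recovery.** Under the stated condition, (10) gives $\|\hat\Theta^S-\Theta^S\|_2<\beta/(2\mu)$. Suppose the current set $S$ is ancestral. Since $H_S$ is causal, (8) implies

$$\Pi_-B_S^*e_j=\Pi_-\big(\delta^{-1}D_SH_S\,\Pi_-\Theta^Se_j\big).$$

The bounds above give $\|\delta^{-1}D_SH_S\|_{\rm op}\le\mu$. If $j$ has a child in $S$, the left side has norm at least $\beta$, so $\|\Pi_-\Theta^Se_j\|_2\ge\beta/\mu$. If $j$ has no child in $S$, then $\Pi_-\Theta^Se_j=0$. Step 1 therefore selects a variable $j$ with no child in $S$.

By (4), $\|\Theta_{ij}^S\|_2$ is at least $\beta/\mu$ for a parent $i$, and is zero for every other $i\ne j$. Step 2 thus finds exactly the parents of $j$. After Step 3 the set is still ancestral, and induction finishes the proof. ∎

### A.8 Proof of Theorem 8

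**Sufficiency.** By Wiener's lemma, $H=B^{-1}$ is causal and summable, so $\Phi=\sigma^2H^*H$ as before. Take two systems whose autocovariances agree up to lag $2h$, and mark the second with primes.

The matrices $kB$ and $k'B'$ are polynomials of degree at most $h$. So $Q=|kk'|^2(\Phi'^{-1}-\Phi^{-1})$ is a trigonometric polynomial of degree at most $2h$. Consequently

$$0=\int\operatorname{tr}\big(Q(\Phi-\Phi')\big)=\int|kk'|^2\sum_x\big(x+x^{-1}-2\big),$$

where $x>0$ runs over the eigenvalues of $\Phi'^{-1/2}\Phi\,\Phi'^{-1/2}$. Each summand is nonnegative and vanishes only at $x=1$. Hence $\Phi=\Phi'$.

Now $U=(\sigma'/\sigma)B'^{-1}B$ is unitary on the circle. Both $U$ and $U^*=U^{-1}$ are causal, so $U$ is constant. Since $\det B(0)=\det B'(0)=1$, its determinant is $(\sigma'/\sigma)^d$, which forces $\sigma=\sigma'$. Then $B(0)B(0)^*=B'(0)B'(0)^*$. Lemma 1 gives $B(0)=B'(0)$, so $U=I$ and $B=B'$.

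**Necessity.** First let $h=1$, and let $O$ be the $2\times2$ matrix that swaps the coordinates. Consider the two systems

$$G=\frac{z}{1-z/2}\Big(\frac25O-\frac1{10}I\Big),\quad\sigma^2=\frac45;\qquad\qquad G'=\frac25zO,\quad\sigma'^2=\frac{21}{25}.$$

Both lie in the class, and only the first has self-loops. In each, the series $u_\pm=(X_1\pm X_2)/\sqrt2$ are uncorrelated with each other at all lags.

In the second system, $u_\pm$ are first-order autoregressions with variance $1$ and lag-one covariances $\pm2/5$. In the first,

$$u_\pm[t]=\alpha_\pm u_\pm[t-1]+\epsilon_\pm(t)-\tfrac12\epsilon_\pm(t-1),\qquad\alpha_+=\tfrac45,\quad\alpha_-=0,$$

where $\epsilon_\pm=(\epsilon_1\pm\epsilon_2)/\sqrt2$. The variances and lag-one covariances are

$$\frac45\Big(1+\frac{(\alpha_\pm-1/2)^2}{1-\alpha_\pm^2}\Big)=1\qquad\text{and}\qquad\alpha_\pm-\frac25=\pm\frac25.$$

So $\Gamma(0)$ and $\Gamma(1)$ agree.

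For general $h$, replace $z$ by $z^h$. The recurrences then have order $h$. The autocovariances vanish off multiples of $h$ and agree at lags $0$ and $h$, so they agree at all lags below $2h$. ∎

### A.9 Proof of Theorem 9

All variables have finite variance, because the $f_{ij}$ are Lipschitz. Write $x_j=m_j+\varepsilon_j$, where $\varepsilon_j$ is the window of the noise of $j$. Since $S$ excludes $j$ and its descendants, $\varepsilon_j$ is independent of $(m_j,x_S)$. Thus

$$\mathbb E\operatorname{Cov}(x_j\mid x_S)=\sigma^2I+\mathbb E\operatorname{Cov}(m_j\mid x_S).$$

It follows that $\lambda(j\mid S)\ge\sigma^2$. Equality holds exactly when, for some nonzero $c\in\mathbb R^{h+1}$, the variable

$$m_jc=\sum_i\sum_{\tau=0}^t(c*g_{ij})(\tau)\,f_{ij}(X_i[t-\tau])$$

is almost surely a function of $x_S$. Here $c*g_{ij}$ is the convolution of the two sequences.

Suppose $S$ contains all parents of $j$. Take $c=(1,-k_1,\dots,-k_h)$ from the recurrence of column $j$. Every term with $\tau>h$ vanishes, so equality holds.

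Suppose instead that a parent $i$ is missing from $S$, and let $c\neq0$. The first nonzero term of $g_{ij}$ has lag at most $h$, since otherwise the recurrence would make $g_{ij}$ zero. So $(c*g_{ij})(\tau)\ne0$ for some $\tau\le2h\le t$.

By (6) and acyclicity, $(X[0],\dots,X[t])$ has an everywhere positive joint density. Condition on all its coordinates except $X_i[t-\tau]$. This fixes $x_S$ and every other term of $m_jc$. The variable $f_{ij}(X_i[t-\tau])$ remains nondegenerate, because $f_{ij}$ is continuous and nonconstant. Hence $m_jc$ is not a function of $x_S$, and the inequality is strict.

To recover $\mathcal G$, start from $S=\emptyset$ and repeatedly add a variable $j\notin S$ minimizing $\lambda(j\mid S)$. When $S$ is ancestral, no remaining variable has a descendant in $S$, and at least one has all its parents in $S$. The chosen variable therefore has all its parents in $S$, and $S$ stays ancestral. At that step, $i\in S$ is a parent of $j$ exactly when $\lambda(j\mid S\setminus\{i\})>\lambda(j\mid S)$. ∎
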